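\documentclass[11pt]{article}
\usepackage{times}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\ox}{\otimes}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\sA}{\mathscr{A}}
\newcommand{\sB}{\mathscr{B}}
\newcommand{\sC}{\mathscr{C}}
\newcommand{\Sel}{\mathsf{S}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\Large\textbf{The cost of state-agnostic tests\\ in the generalized quantum Chernoff bound}}
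\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the resources needed to discriminate between two convex sets of quantum states. Fang and Hayashi showed that one state-agnostic test matches the error probability of the hardest pair of states, and identified its exponent for sets stable under tensor product. We prove that, relative to a unitary oracle, this principle fails for efficient tests. There are stable convex sets on which polynomial-size state-dependent circuits attain the generalized Chernoff exponent, while every polynomial-size state-agnostic circuit errs with at least inverse-polynomial probability. No such gap exists for classical states. We then determine the worst-case tradeoff. Suppose that polynomial-size state-dependent circuits achieve exponent $c$. Then state-agnostic circuits with a classical description of $2^{nR+o(n)}$ bits and $2^{nL+o(n)}$ oracle calls, with no limit on other gates, achieve $\min\{c,(c+R)/2,R+L\}$. No larger exponent can be guaranteed for all oracles. The achievability rests on a majority vote for noncommuting tests that acts on a single copy. Finally, we show that without any rank assumption the Holevo--Helstrom test of a suitable pair from two compact convex sets is optimal up to a factor two and an arbitrarily small additive term. The factor two is sharp.
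\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

A statistical test must usually be chosen before the source of the data is fully known. Minimax theorems say that, for convex hypotheses, this ignorance does not increase the worst-case error. For classical data it also costs little computation. If each pair of candidate distributions is separated by some simple test, then a majority vote of a few such tests separates all pairs at once. This is the idea behind boosting and the hard-core lemma~\cite{Fre95,Imp95}. We ask how much of it survives for quantum data when the error is exponentially small.

\paragraph{Quantum Chernoff bound for sets of states.}
Let $\sC_1$ and $\sC_2$ be sets of states with equal prior probabilities. A test is an operator $0\le T\le I$, which represents the decision for $\sC_1$. Its worst-case error and the optimal error are
\begin{align}
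P_e(T,\{\sC_1,\sC_2\})&:=\frac12\sup_{\rho_1\in\sC_1}\tr[\rho_1(I-T)]+\frac12\sup_{\rho_2\in\sC_2}\tr[\rho_2T],\\
P_{e,\min}(\{\sC_1,\sC_2\})&:=\inf_T P_e(T,\{\sC_1,\sC_2\}).
\end{align}
Fang and Hayashi~\cite{FH25} extended the quantum Chernoff bound of~\cite{ACM07,NS09} to this setting. Under a mild finiteness condition, sequences of convex sets that are stable under tensor product satisfy
\begin{align}\label{eq:FH}
\lim_{n\to\infty}-\frac1n\log P_{e,\min}(\{\sC_{1,n},\sC_{2,n}\})=C^\infty(\sC_1\|\sC_2),
\end{align}
where $C^\infty$ is the regularized Chernoff divergence between the sets. Related work gives criteria for removing the regularization~\cite{BRT25} and sharp one-shot reductions from many hypotheses to two~\cite{LL26}.

\paragraph{State-dependent and state-agnostic tests.}
The second main result of~\cite{FH25} is the identity
\begin{align}\label{eq:minimax}
P_{e,\min}(\{\sC_1,\sC_2\})=\sup_{\rho_1\in\sC_1,\,\rho_2\in\sC_2}P_{e,\min}(\{\rho_1,\rho_2\})
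\end{align}
for convex sets. Thus knowing the pair of states gives no advantage in worst-case error probability. That work also identifies the optimal state-agnostic test as the Holevo--Helstrom test of a closest pair, provided that the difference of the two states has full rank. It asks whether this condition can be relaxed. It is natural to hope for more, namely that a good state-agnostic test is never much harder to implement than good state-dependent tests.

\paragraph{Tests with limited resources.}
Chen, Chung, Lai, Vadhan and Wu~\cite{CCL17} proved a non-uniform quantum minimax theorem, which confirms this hope up to an additive error $\delta$, at an overhead polynomial in $1/\delta$. To our knowledge, this is the closest earlier result. In the Chernoff regime $\delta$ is exponentially small, so the overhead is exponential. Sampling with the matrix Chernoff inequality~\cite{AW02,Tro12} has the same limitation: it uses about $2^{nR}$ state-dependent tests to reach exponent $R$.

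The classical majority vote avoids this cost by copying its input. The quantum OR lemma~\cite{HLM17} combines tests on one copy, but addresses a different promise, with constant success probability. Obstacles to quantum amplification are known for the acceptance probability of a single test~\cite{CCL17} and for majority votes over states~\cite{BLM22}. Efficient and unrestricted tests have also been separated for a single pair of states~\cite{MRR25}. None of these results decides whether efficient state-agnostic tests can match the exponent of \emph{efficient} state-dependent tests. We show that relative to an oracle they cannot, and we determine how much can be lost.

\paragraph{Summary of main results.}
\begin{itemize}
\item (\emph{Separation:}) Theorem~\ref{thm:main} gives a unitary oracle and sets satisfying all assumptions of~\cite{FH25} for which polynomial-size state-dependent circuits attain $C^\infty>0$. Every polynomial-size state-agnostic circuit has error at least $1/\mathrm{poly}(n)$, and hence exponent zero. Circuits may depend arbitrarily on the sets and the oracle, but receive no quantum advice.

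\item (\emph{Optimal tradeoff:}) Suppose that polynomial-size state-dependent circuits achieve exponent $c$ on convex sets. Allow the state-agnostic circuit $2^{nR+o(n)}$ bits of description, $2^{nL+o(n)}$ oracle calls, and any number of other gates. By Theorem~\ref{thm:main}, the best exponent guaranteed for all oracles is
\begin{align}\label{eq:formula}
\min\Big\{c,\ \frac{c+R}{2},\ R+L\Big\}.
\end{align}
In particular, a subexponential description and sufficiently many calls guarantee exactly half of the exponent.

\item (\emph{Majority vote:}) Theorem~\ref{thm:vote} replaces an arbitrary mixture of projective tests by a combination of few of them, with a multiplicative error bound in the operator order. It improves the exponent $\min\{c,R\}$ of sampling to~\eqref{eq:formula}.

\item (\emph{Rank assumption:}) Theorem~\ref{thm:helstrom} addresses the question in~\cite{FH25}. For compact convex sets, the Holevo--Helstrom test of a smoothed closest pair is optimal up to a factor two and an arbitrarily small additive term. Example~\ref{ex:two} shows that the factor is sharp, and that an unsmoothed closest pair can lose an unbounded factor.
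\end{itemize}

\paragraph{Organization of the paper.}
Section~\ref{sec:prelim} defines the model and collects known facts. Section~\ref{sec:helstrom} treats the rank assumption. Section~\ref{sec:vote} constructs the majority vote, and Section~\ref{sec:hard} constructs tests that cannot be combined substantially better. Section~\ref{sec:main} derives the asymptotic result from these two sections. Section~\ref{sec:discussion} discusses limitations and open problems.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

All Hilbert spaces are finite-dimensional and all sets of states are nonempty. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_2$ for the Hilbert--Schmidt norm, $\log$ for the binary logarithm, and $[N]:=\{1,\dots,N\}$. Spectral projections of a Hermitian $X$ are written $\{X\ge0\}$, $\{X>0\}$, and so on. Priors are equal throughout, since other fixed nonzero priors change errors only by a constant factor.

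We consider sequences $\sC_i=\{\sC_{i,n}\}_n$ of sets of states on $\cH^{\ox n}$, where $\cH$ consists of a fixed number of qubits. The Chernoff divergence is $C(\rho\|\sigma):=\max_{0\le\alpha\le1}-\log\tr[\rho^\alpha\sigma^{1-\alpha}]$. For sets it is the infimum over pairs. The assumptions of~\cite{FH25} are:
\begin{itemize}
\item[(C1)] every $\sC_{i,n}$ is convex;
\item[(C2)] $\sC_{i,m}\ox\sC_{i,n}\subseteq\sC_{i,m+n}$ for all $m,n$;
\item[(C3)] some $\rho_1\in\sC_{1,1}$ and $\rho_2\in\sC_{2,1}$ are not orthogonal.
\end{itemize}
Under these assumptions, Eq.~\eqref{eq:FH} holds with $C^\infty(\sC_1\|\sC_2)=\inf_n\frac1nC(\sC_{1,n}\|\sC_{2,n})$~\cite[Theorem 5.1 and Remark 3.3]{FH25}.

\subsection{Circuits and their exponents}

An \emph{oracle} is a sequence $O=\{O_m\}$ of unitaries, where $O_m$ acts on at least $m$ qubits. It models devices that the tester can operate but cannot inspect. A \emph{circuit} acts on the input and on ancillas in the state $\ket0$. It consists of Clifford+T gates and controlled calls to the $O_m$ and $O_m^\dagger$, and ends by measuring one qubit. We identify a circuit with the test that it implements. Its \emph{size} is its number of qubits plus the sum of the arities of its gates and calls.

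Fix a universal Turing machine without access to the oracle. The \emph{description length} of a circuit on $\cH^{\ox n}$ is the length of the shortest string from which this machine, given $n$, prints the circuit. There is no time limit. A circuit of size $s$ has description length $O(s\log s)$. For each $n$, fewer than $2^{k+1}$ circuits have description length at most $k$.

\begin{definition}[State-dependent and state-agnostic exponents]
Fix $O$, $\sC_1$ and $\sC_2$. A number $c>0$ is \emph{pairwise achievable} if there is a polynomial $p$ such that, for every $n$ and every pair in $\sC_{1,n}\times\sC_{2,n}$, some circuit of size at most $p(n)$ has error at most $2^{-nc}$ on that pair.

For $R,L\ge0$, define
\begin{align}
E^O(R,L):=\sup\ \liminf_{n\to\infty}-\frac1n\log P_e(T_n,\{\sC_{1,n},\sC_{2,n}\}).
\end{align}
The supremum is over sequences of circuits $T_n$ that have description length at most $2^{nR+o(n)}$ and make at most $2^{nL+o(n)}$ calls.
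\end{definition}

\subsection{Useful lemmas}

The first lemma is Sion's minimax theorem~\cite{Sio58}, applied to the probability simplex and to $\sC_1\times\sC_2$.

\begin{lemma}\label{lem:minimax}
Let $\sC_1,\sC_2$ be convex. Suppose that for each pair in $\sC_1\times\sC_2$, some member of a fixed finite family of tests has error at most $\eps$. Then some convex combination $M$ of the family satisfies $P_e(M,\{\sC_1,\sC_2\})\le\eps$.
\end{lemma}

We also use the matrix Chernoff inequality~\cite[Theorem 1.1]{Tro12} and concentration of the Haar measure~\cite[Theorem 5.17]{Mec19}, in the following forms.

\begin{lemma}\label{lem:chernoff}
Let $Y$ be a sum of independent random $d\times d$ matrices, each between $0$ and $I$. If $\EE Y\ge\mu I$, then $\Pr\{Y\not\ge\frac\mu2I\}\le de^{-\mu/8}$. If $\EE Y\le\mu I$, then $\Pr\{Y\not\le2\mu I\}\le de^{-\mu/3}$.
\end{lemma}

\begin{lemma}\label{lem:haar}
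Let $V$ be a Haar-random $d\times d$ unitary, and let $\varphi$ be a real function that is $K$-Lipschitz with respect to $\|\cdot\|_2$. Then $\Pr\{\varphi(V)\le\EE\varphi-\eta\}\le\exp\big(-(d-2)\eta^2/(24K^2)\big)$ for all $\eta>0$.
\end{lemma}

\section{Holevo--Helstrom tests without the rank assumption}\label{sec:helstrom}

In this section we place no limit on resources. We show that one exactly optimal state-dependent test is always nearly optimal for the sets. The pair is found by smoothing the trace norm, a standard device in convex optimization~\cite{Nes05}.

\begin{theorem}[Smoothed closest pair]\label{thm:helstrom}
Let $\sC_1,\sC_2$ be compact convex sets of states on $\CC^d$ and let $\nu>0$. Let $X^*$ minimize $\tr\ln(I+e^{X/\nu})$ over all $X=\frac12(\rho_1-\rho_2)$ with $\rho_i\in\sC_i$. Then every test with $\{X^*>0\}\le T\le\{X^*\ge0\}$ satisfies
\begin{align}
P_e(T,\{\sC_1,\sC_2\})\le2P_{e,\min}(\{\sC_1,\sC_2\})+2d\nu.
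\end{align}
\end{theorem}

\begin{proof}
Put $F:=(I+e^{-X^*/\nu})^{-1}$. The gradient of the objective at $X^*$ is $F/\nu$, so $\tr[FX]\ge\tr[FX^*]$ for all feasible $X$. The error of $F$ on the pair corresponding to $X$ is $\frac12-\tr[FX]$. Hence the worst case for $F$ is attained at $X^*$. The optimal error for that pair is $\frac12-\tr[X^*\{X^*\ge0\}]$, and for real $x$,
\begin{align}
\max\{x,0\}-\frac{x}{1+e^{-x/\nu}}=\frac{|x|}{1+e^{|x|/\nu}}\le\nu.
\end{align}
It follows that $P_e(F,\{\sC_1,\sC_2\})\le P_{e,\min}(\{\sC_1,\sC_2\})+d\nu$. Finally, $T\le\{X^*\ge0\}\le2F$ and $I-T\le\{X^*\le0\}\le2(I-F)$.
\end{proof}

\begin{example}[The factor two is sharp]\label{ex:two}
Let $N$ be even, $\eps=1/(4N)$ and $M=\sum_{j=0}^N\frac jN\proj j$. Let $\sC_1$ consist of the diagonal states with $\tr[\rho(I-M)]\le\eps$, and $\sC_2$ of those with $\tr[\rho M]\le\eps$. The test $M$ has error at most $\eps$. The pair
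\[
\rho_1=(1-2\eps)\proj N+2\eps\proj{N/2},\qquad \rho_2=(1-2\eps)\proj0+2\eps\proj{N/2}
\]
has optimal error $\eps$. So $P_{e,\min}=\eps$, and this is a closest pair in trace distance.

Any diagonal projection that accepts $\ket0$ or rejects $\ket N$ has error at least $1/2$. Any other one rejects some $\ket{j-1}$ and accepts $\ket j$. A state in $\sC_1$ can put weight $\eps N/(N-j+1)$ on $\ket{j-1}$, and a state in $\sC_2$ can put weight $\eps N/j$ on $\ket j$. Hence the projection $\{\rho_1'-\rho_2'\ge0\}$ of every pair has worst-case error at least $\frac{2N}{N+1}\eps$. For the closest pair above, this projection accepts $\ket1$ and has error at least $N\eps/2$.
\end{example}

Theorem~\ref{thm:helstrom} relies on the exact optimality of the state-dependent test. An efficient test is usually known only to have small error, and we now turn to that case.

\section{Majority vote for noncommuting tests}\label{sec:vote}

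The mixture in Lemma~\ref{lem:minimax} may involve exponentially many tests. In this section we replace it by a combination of few of them. The \emph{selection unitary} of a list of projections $\Pi_j$ is $\Sel:=\sum_j\proj j\ox(2\Pi_j-I)$.

\begin{theorem}[Majority vote on one copy]\label{thm:vote}
Let $\Pi$ be a random projection on $\CC^d$ with finitely many values and mean $M$. Let $t\ge2$ be an integer and let $\kappa\ge1$ be a power of two. There are a list of $\kappa\ell^3$ values of $\Pi$, with $\ell=O(\log(2d\kappa))$, and a test $T$ such that
\begin{align}\label{eq:vote}
T\le4tM+\frac5{\kappa t}I,\qquad I-T\le4t(I-M)+\frac5{\kappa t}I.
\end{align}
The test is implemented by $\lceil t\ln(\kappa t)\rceil$ controlled uses of the selection unitary of the list, together with ancilla unitaries that depend only on $\kappa,\ell,t$.
\end{theorem}

\subsection{A substitute for the median}

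By Markov's inequality, the median of many samples of a positive random variable $X$ is likely to be $O(\EE X)$, and its inverse is likely to be $O(\EE X^{-1})$. We need a matrix statistic with both properties. For an $\ell\times\ell$ array of positive definite matrices, define
\begin{align}\label{eq:Z}
Y_a:=\frac1\ell\sum_bX_{ab},\qquad Z:=\Big(\frac1\ell\sum_aY_a^{-1}\Big)^{-1}.
\end{align}

\begin{lemma}\label{lem:median}
It always holds that
\begin{align}\label{eq:always}
Z\le\frac1{\ell^2}\sum_{a,b}X_{ab},\qquad Z^{-1}\le\frac1{\ell^2}\sum_{a,b}X_{ab}^{-1}.
\end{align}
If the $X_{ab}$ are independent copies of a positive definite $d\times d$ random matrix $X$ with finitely many values, then with probability at least $1-2de^{-\ell/16}$,
\begin{align}\label{eq:likely}
Z\le4\,\EE X,\qquad Z^{-1}\le4\,\EE X^{-1}.
\end{align}
\end{lemma}

\begin{proof}
Put $Y_b':=\frac1\ell\sum_aX_{ab}^{-1}$ and $Z':=\big(\frac1\ell\sum_b(Y_b')^{-1}\big)^{-1}$. We first show that $Z^{-1}\le Z'$, which is the series--parallel inequality of Anderson and Duffin~\cite{AD69}. Given vectors $u$ and $v$, the vectors $u_a:=Y_a^{-1}Zu$ average to $u$, and the vectors $v_b:=(Y_b')^{-1}Z'v$ average to $v$. By the Cauchy--Schwarz inequality,
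\begin{align}
|\langle v|u\rangle|^2=\Big|\frac1{\ell^2}\sum_{a,b}\langle v_b|u_a\rangle\Big|^2
&\le\Big(\frac1{\ell^2}\sum_{a,b}\bra{v_b}X_{ab}^{-1}\ket{v_b}\Big)\Big(\frac1{\ell^2}\sum_{a,b}\bra{u_a}X_{ab}\ket{u_a}\Big)\notag\\
&=\bra vZ'\ket v\,\bra uZ\ket u.
\end{align}
Taking $u=Z^{-1}v$ gives $Z^{-1}\le Z'$. Since a harmonic mean of matrices is at most their arithmetic mean, Eq.~\eqref{eq:always} follows.

For the second claim, let $\widetilde Y_a:=(\EE X)^{-1/2}Y_a(\EE X)^{-1/2}$. These matrices are independent and have mean $I$. The matrices $(I+\widetilde Y_a)^{-1}$ lie between $0$ and $I$, and have mean at least $I/2$ by operator convexity of the inverse. By Lemma~\ref{lem:chernoff}, except with probability $de^{-\ell/16}$,
\begin{align}
\frac1\ell\sum_a\widetilde Y_a^{-1}\ge\frac1\ell\sum_a(I+\widetilde Y_a)^{-1}\ge\frac14I.
\end{align}
This means that $Z\le4\,\EE X$. The same argument for the $Y_b'$ gives $Z'\le4\,\EE X^{-1}$.
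\end{proof}

Given an array of projections $\Pi_{ab}$, set $X_{ab}:=t\Pi_{ab}+t^{-1}(I-\Pi_{ab})$. Eq.~\eqref{eq:always} gives $t^{-1}I\le Z\le tI$. We can therefore define a test $T_Z$ by
\begin{align}\label{eq:TZ}
T_Z:=\frac{(tZ-I)(Z+I)^{-1}}{t-1},\qquad\text{so that}\qquad I-T_Z=\frac{(tZ^{-1}-I)(Z^{-1}+I)^{-1}}{t-1}.
\end{align}

\subsection{Implementation by a quantum walk}

The circuit below feeds its input into a walk over several time steps, as in the implementation of transducers by Belovs, Jeffery and Yolcu~\cite{BJY24}. We give the time steps geometric weights.

\begin{lemma}\label{lem:walk}
For every $q\ge1$, a test $\widetilde T$ with $\|\widetilde T-T_Z\|\le te^{-2q/t}$ can be implemented by $q$ controlled uses of $\Sel=\sum_{a,b}\proj{ab}\ox(2\Pi_{ab}-I)$ and ancilla unitaries that depend only on $\ell,t,q$.
\end{lemma}

\begin{proof}
Put $z:=(t-1)/(t+1)$. Direct calculation gives
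\begin{align}\label{eq:cayley}
X_{ab}-I=z(2\Pi_{ab}-I)(X_{ab}+I),\qquad Z-I=z(2T_Z-I)(Z+I).
\end{align}
Let $\ket+\in\CC^\ell$ be the uniform superposition. On $\CC^\ell\ox\CC^\ell$, define
\[
\ket\omega:=\ket+\ket+,\quad \Gamma_1:=(I-\proj+)\ox\proj+,\quad \Gamma_2:=I\ox(I-\proj+),\quad D:=\Gamma_2-\Gamma_1.
\]
Note that $\proj\omega+\Gamma_1+\Gamma_2=I$. For $u\in\CC^d$, let $u_a=Y_a^{-1}Zu$ and
\[
\phi:=\frac1\ell\sum_{a,b}\ket{ab}\ox u_a,\qquad \psi:=\frac1\ell\sum_{a,b}\ket{ab}\ox X_{ab}u_a.
\]
The $u_a$ average to $u$, so $\phi=\ket\omega\ox u+\Gamma_1\phi$. Since $Y_au_a=Zu$ for every $a$, we also have $\psi=\ket\omega\ox Zu+\Gamma_2\psi$. Together with Eq.~\eqref{eq:cayley}, this yields
\begin{align}
\psi+\phi=\ket\omega\ox(Z+I)u+D(\psi-\phi),\qquad \psi-\phi=z\Sel(\psi+\phi).
\end{align}
As $\|z\Sel D\|<1$, we obtain $\psi-\phi=\sum_{j\ge0}z^{j+1}(\Sel D)^j\Sel\,\big(\ket\omega\ox(Z+I)u\big)$. The $\omega$-component of the left side is $(Z-I)u$. Comparing with Eq.~\eqref{eq:cayley}, we find
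\begin{align}\label{eq:series}
2T_Z-I=\sum_{j\ge0}z^jG_j,\qquad G_j:=\bra\omega(\Sel D)^j\Sel\ket\omega,\qquad\|G_j\|\le1.
\end{align}

Now take the ancilla space $\operatorname{span}\{\ket0,\dots,\ket{q-1}\}\oplus(\CC^\ell\ox\CC^\ell)$. For $i=0,\dots,q-1$ in turn, exchange $\ket i$ with $\ket\omega$, apply $\Sel$ on the second summand, exchange $\ket i$ with $\ket\omega$ again, and apply $I-2\Gamma_1$. Call the resulting unitary $W$.

Suppose that before step $i$ the component along $\ket i$ is $u$, and the component in the second summand is $\chi$, with no part along $\ket\omega$. After the step these components are $\bra\omega\Sel(\ket\omega\ox u+\chi)$ and $D\Sel(\ket\omega\ox u+\chi)$, respectively. By induction, $\bra{i'}W\ket i$ equals $G_{i'-i}$ if $i'\ge i$, and vanishes otherwise.

Let $\ket\alpha$ be the unit vector proportional to $\sum_{i<q}z^i\ket i$. Then
\begin{align}
\bra\alpha W\ket\alpha=\sum_{j<q}z^j\,\frac{1-z^{2(q-j)}}{1-z^{2q}}\,G_j.
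\end{align}
The $j$th coefficient differs from $z^j$ by at most $z^{2q-j}$. So this operator is within $2z^q/(1-z)\le2te^{-2q/t}$ of the series~\eqref{eq:series}. The Hadamard test of $W$ with ancilla $\ket\alpha$ implements $\widetilde T=\frac12I+\frac14\bra\alpha(W+W^\dagger)\ket\alpha$, which proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:vote}}

Let $\ell$ be the least power of two with $4d\kappa\ell e^{-\ell/16}<1$. Draw $\kappa\ell$ independent $\ell\times\ell$ arrays of independent copies of $\Pi$, and let $T_i$ be the test~\eqref{eq:TZ} of the $i$th array. We have $T_Z\le2(Z-t^{-1}I)$ and $X_{ab}\le t\Pi_{ab}+t^{-1}I$. Put $B:=tM+\frac1{\kappa t}I$. Then Eq.~\eqref{eq:always} gives
\begin{align}
\EE T_i\le2tM\le2B.
\end{align}
Call an array good if it satisfies Eq.~\eqref{eq:likely}. For a good array,
\begin{align}
T_i\le8(tM+t^{-1}I)\le8\kappa B.
\end{align}
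Let $T_i'$ equal $T_i$ if the $i$th array is good, and $0$ otherwise. The matrices $B^{-1/2}T_i'B^{-1/2}/(8\kappa)$ are independent and lie between $0$ and $I$. Their sum has mean at most $(\ell/4)I$. By Lemma~\ref{lem:chernoff},
\begin{align}
\frac1{\kappa\ell}\sum_iT_i'\le4B
\end{align}
except with probability $de^{-\ell/12}$. The same reasoning applies to $I-T_i$, with $Z^{-1}$ and $I-M$ in place of $Z$ and $M$.

The probability that some array is not good, or that one of these two bounds fails, is at most $2d\kappa\ell e^{-\ell/16}+2de^{-\ell/12}<1$. Fix arrays for which none of this happens. The average of the $T_i$ then satisfies Eq.~\eqref{eq:vote} with $4$ in place of $5$. To implement it, prepare the index $i$ in uniform superposition and apply Lemma~\ref{lem:walk} with $q=\lceil t\ln(\kappa t)\rceil$. This changes the test by at most $1/(\kappa t)$ in norm. \qed

\section{Tests that are hard to combine}\label{sec:hard}

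If the mixture $M$ has error $\eps$, then the test of Theorem~\ref{thm:vote} has error at most $4t\eps+5/(\kappa t)$. With about $k$ tests and $q$ calls, and the best choice of $t$, this is $\eps+\sqrt{\eps/k}+1/(kq)$ up to logarithmic factors. In this section we construct an example in which the last two terms are unavoidable.

\subsection{The construction}

Let $N\ge2$ be a power of two and let $d:=N^{11}$. For each $\theta>0$ with $\theta^2\in\{1,\frac12,\frac14,\dots,\frac1N\}$ and each $b\in\{0,1\}$, choose a subspace of $\CC^d$ with an orthonormal basis
\[
w,\ f_1,\dots,f_N,\ g_1,\dots,g_N.
\]
We call it the \emph{sector} $(\theta,b)$, and choose distinct sectors to be orthogonal. For $l\in[N]$, let $\Pi_l$ be the projection that vanishes outside the sectors and is given in the sector $(\theta,b)$ by
\begin{align}
I-\Pi_l=\sum_{j\ne l}\proj{f_j}+\frac{\proj{x_l}}{\|x_l\|^2},\qquad x_l:=f_l+\theta w-b\,\theta^2g_l.
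\end{align}
Let $M:=\frac1N\sum_l\Pi_l$. For $\eps\in(1/N,1)$, define the compact convex sets of states
\begin{align}\label{eq:AB}
\sA:=\{\rho:\tr[\rho(I-M)]\le\eps\},\qquad \sB:=\{\sigma:\tr[\sigma M]\le1/N\}.
\end{align}

Within a sector, $\Pi_lf_j=0$ and $\Pi_lg_j=g_j$ whenever $j\ne l$. A unit vector $u=\sum_ju_jf_j$ therefore has $\bra uM\ket u\le\frac1N\sum_l|u_l|^2=1/N$, so it defines a state in $\sB$. In the same way, every unit vector in the span of the $g_j$ defines a state in $\sA$. In a sector $(\theta,0)$, all $\Pi_l$ fix $g_1$, and $\bra w(I-\Pi_l)\ket w\le\theta^2$. Hence, if $\theta^2\ge\eps$,
\begin{align}\label{eq:rhotheta}
\Big(1-\frac\eps{\theta^2}\Big)\proj{g_1}+\frac\eps{\theta^2}\proj w\in\sA.
\end{align}

The construction uses the fact that a test which rejects two nearly parallel vectors with very high probability must also reject their normalized difference. A related effect makes composite quantum hypotheses harder than their worst members in~\cite{MSW22}.

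For the rest of this section, fix integers $1\le k\le1/\eps$ and $1\le q\le N/16$, and put
\begin{align}
\Delta:=\max\Big\{\frac1{kq},\ \sqrt{\frac\eps k}\Big\}.
\end{align}

\begin{lemma}[Covariant tests]\label{lem:covariant}
Let $J\subseteq[N]$ have at most $k$ elements. Suppose that a test $T$ satisfies
\begin{align}\label{eq:covariant}
\|UTU^\dagger-T\|\le4q\max_{l\in J}\|U\Pi_lU^\dagger-\Pi_l\|
\end{align}
for every unitary $U$, where an empty maximum is zero. Then $P_e(T,\{\sA,\sB\})\ge\Delta/768$.
\end{lemma}

\begin{proof}
Enlarging $J$ weakens the hypothesis, so we may assume that $|J|=k$. Since $k<N$, we can pick $j\notin J$. Let $\delta:=2P_e(T,\{\sA,\sB\})$, which bounds each of the two worst-case errors. Fix $\theta$, and write $w_b$ for the vector $w$ of the sector $(\theta,b)$.

In the sector $(\theta,0)$, consider $\zeta:=\theta w_0+\sum_{i\in J}f_i$. For $l\in J$ we have $\zeta=x_l+\sum_{i\in J\setminus\{l\}}f_i$, so $\Pi_l\zeta=0$. Also $\Pi_lf_j=0$ and $f_j\perp\zeta$. The unitary that exchanges $\zeta/\|\zeta\|$ with $f_j$, and fixes their orthogonal complement, thus commutes with $\Pi_l$ for all $l\in J$. By Eq.~\eqref{eq:covariant} it commutes with $T$. Hence $\|T^{1/2}\zeta\|^2\le\delta\|\zeta\|^2\le2k\delta$. We also have $\|T^{1/2}\sum_{i\in J}f_i\|^2\le k\delta$. The triangle inequality and $(\sqrt2+1)^2\le6$ give
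\begin{align}\label{eq:w0}
\bra{w_0}T\ket{w_0}\le6k\delta/\theta^2.
\end{align}

In the sector $(\theta,1)$, consider $\zeta':=\theta w_1+\sum_{i\in J}g_i$. For $l\in J$ we have $\langle x_l|\zeta'\rangle=\theta^2-\theta^2=0$, so $\Pi_l\zeta'=\zeta'$. Exchanging $\zeta'/\|\zeta'\|$ with $g_j$ gives, by the same argument,
\begin{align}\label{eq:w1}
\bra{w_1}(I-T)\ket{w_1}\le6k\delta/\theta^2.
\end{align}

Next, let $U$ exchange the corresponding basis vectors of the two sectors. The two versions of $x_l$ enclose an angle whose sine is at most $\theta^2$, so $\|U\Pi_lU^\dagger-\Pi_l\|\le\theta^2$. Eqs.~\eqref{eq:covariant}--\eqref{eq:w1} now imply
\begin{align}
1\le12k\delta/\theta^2+4q\theta^2.
\end{align}
Since $q\le N/16$, we may choose $\theta^2\in[\frac1{16q},\frac1{8q}]$. This yields $\delta\ge1/(384kq)$.

Finally, choose $\theta^2\in[\sqrt{k\eps},2\sqrt{k\eps}\,]$, which is possible because $1/N<\eps\le\sqrt{k\eps}\le1$. The state~\eqref{eq:rhotheta} gives $\bra{w_0}(I-T)\ket{w_0}\le\delta\theta^2/\eps$. Adding Eq.~\eqref{eq:w0}, we get
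\begin{align}
1\le\delta\Big(\frac{\theta^2}\eps+\frac{6k}{\theta^2}\Big)\le8\delta\sqrt{k/\eps}.
\end{align}
The two bounds together give $\delta\ge\Delta/384$.
\end{proof}

\subsection{From covariant tests to arbitrary circuits}

A general circuit can act directly on its input and can query all the projections in superposition. We reduce it to Lemma~\ref{lem:covariant} by hiding the basis and protecting each projection with a key. Haar-random oracles were used against classical advice by Aaronson and Kuperberg~\cite{AK07}. Step 1 below combines the hybrid argument of~\cite{BBBV97} with the idea of fixing a few oracle entries to account for advice~\cite{Unr07}.

Let $V$ be a Haar-random unitary on $\CC^d$. Independently, let the keys $y_1,\dots,y_N$ be independent and uniform in $[d^2]$. For $J\subseteq[N]$, define the reflection
\begin{align}\label{eq:oracle}
O^J:=I-2\sum_{l\in J}\proj{l,y_l}\ox V\Pi_lV^\dagger.
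\end{align}
We call $(l,y)\in[N]\times[d^2]$ an \emph{address}. One controlled call to $O^{[N]}$ at the address $(l,y_l)$ implements the test $V\Pi_lV^\dagger$.

\begin{theorem}[One-shot bound]\label{thm:oneshot}
Let $N$ exceed a sufficiently large absolute constant. Fix an algorithm with input space $\CC^d$ that consists of arbitrary fixed unitaries and at most $q$ controlled calls to $O^{[N]}$. With probability at least $1-2N^{-k}$ over $V$ and the keys, its test $T$ satisfies
\begin{align}
P_e(T,\{V\sA V^\dagger,V\sB V^\dagger\})\ge10^{-3}\Delta.
\end{align}
\end{theorem}

Let $T^J$ denote the test obtained by running the algorithm with $O^J$ in place of $O^{[N]}$. The proof has three steps.

\paragraph{Step 1)} We show that, except with probability $N^{-k}$, some $J$ with $|J|<k$ satisfies
\begin{align}\label{eq:fewkeys}
\|T-T^J\|\le N^{-3}.
\end{align}
In the run with $O^J$, let $W_i^J$ be the isometry from the input to the state just before the $i$th call. Define the weight of an address by
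\begin{align}
\mu_J(l,y):=\sum_i\big\|(\proj{l,y}\ox I)W_i^J\big\|_2^2,
\end{align}
where the projection acts on the address register of the $i$th call. The weights sum to at most $qd$. Call an address $J$-heavy if its weight is at least $N^{-8}$. There are at most $dN^9$ such addresses, and they are determined by $V$ and $(y_l)_{l\in J}$.

Start with $J=\emptyset$. As long as $(l,y_l)$ is $J$-heavy for some $l\notin J$, add one such $l$ to $J$. Consider a fixed sequence of distinct indices $l_1,\dots,l_k$. Conditioned on $V$ and $y_{l_1},\dots,y_{l_{i-1}}$, the address $(l_i,y_{l_i})$ is $\{l_1,\dots,l_{i-1}\}$-heavy with probability at most $dN^9/d^2=N^{-2}$. There are at most $N^k$ sequences, so the process reaches $k$ elements with probability at most $N^{-k}$.

Suppose that it stops at $J$. Replacing the calls one at a time and using the Cauchy--Schwarz inequality, we obtain
\begin{align}
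\|T-T^J\|\le2\sum_i\big\|(O^{[N]}-O^J)W_i^J\big\|\le4\Big(q\sum_{l\notin J}\mu_J(l,y_l)\Big)^{1/2}\le4\sqrt{qN^{-7}}\le N^{-3}.
\end{align}

\paragraph{Step 2)} Fix the keys and any set $J$ with $|J|<k$. For a tuple of projections $\mathbf P=(P_l)_{l\in J}$, let $T[\mathbf P]$ be the test obtained when $P_l$ replaces $V\Pi_lV^\dagger$ in $O^J$. Replacing the calls one at a time gives
\begin{align}\label{eq:lipschitz}
\|T[\mathbf P]-T[\mathbf P']\|\le4q\max_{l\in J}\|P_l-P_l'\|.
\end{align}
Write $\boldsymbol\Pi=(\Pi_l)_{l\in J}$ and define $\overline T:=\EE_V\big[V^\dagger T[V\boldsymbol\Pi V^\dagger]V\big]$. Invariance of the Haar measure under $V\mapsto VU$ gives
\begin{align}
U\overline TU^\dagger=\EE_V\big[V^\dagger T[VU\boldsymbol\Pi U^\dagger V^\dagger]V\big].
\end{align}
By Eq.~\eqref{eq:lipschitz}, $\overline T$ satisfies Eq.~\eqref{eq:covariant}. Lemma~\ref{lem:covariant} and compactness then provide $\rho\in\sA$ and $\sigma\in\sB$, independent of $V$, such that
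\begin{align}
\varphi_J(V):=P_e\big(V^\dagger T[V\boldsymbol\Pi V^\dagger]V,\{\rho,\sigma\}\big)
\end{align}
has mean at least $\Delta/768$.

\paragraph{Step 3)} By Eq.~\eqref{eq:lipschitz}, $\varphi_J$ is Lipschitz with constant $8q+2\le N$ in the operator norm, and hence in $\|\cdot\|_2$. Apply Lemma~\ref{lem:haar} with $\eta=N^{-3}$, and take a union bound over the at most $N^k$ sets $J$. We find that $\varphi_J(V)\ge\Delta/768-N^{-3}$ for all these sets simultaneously, except with probability
\begin{align}
N^k\exp\Big(-\frac{N^{11}-2}{24N^8}\Big)\le N^{-k}.
\end{align}
Here we used that $k<N$ and that $N$ is large. In particular, the bound applies to the set found in Step 1. With Eq.~\eqref{eq:fewkeys}, we conclude that
\begin{align}
P_e(T,\{V\sA V^\dagger,V\sB V^\dagger\})\ge\Delta/768-2N^{-3}\ge10^{-3}\Delta.
\end{align}
The last inequality holds for large $N$ because $\Delta\ge16N^{-2}$. \qed

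\section{Quantum Chernoff bound for state-agnostic circuits}\label{sec:main}

In this section we turn the two one-shot results into statements about exponents. The remaining difficulty is to place the example of Section~\ref{sec:hard} inside sequences that are stable under tensor product, while keeping the state-dependent tests efficient.

\begin{theorem}[Optimal guarantee for state-agnostic circuits]\label{thm:main}
Let $c>0$.
\begin{itemize}
\item (Lower bound:) Let $O$ be any oracle, and let $\sC_1,\sC_2$ satisfy (C1). If $c$ is pairwise achievable, then for all $R,L\ge0$,
\begin{align}\label{eq:lower}
E^O(R,L)\ge\min\Big\{c,\ \frac{c+R}2,\ R+L\Big\}.
\end{align}

\item (Upper bound:) For all $\gamma,L_0>0$ there are a space $\cH$, an oracle $O$, and sequences of compact sets $\sC_1,\sC_2$ satisfying (C1)--(C3), such that $C^\infty(\sC_1\|\sC_2)=c$, the exponent $c$ is pairwise achievable, and the following holds for all large $n$. For integers $1\le k\le2^{nc}$ and $1\le q\le2^{nL_0}$, every circuit $T$ with description length at most $k$ and at most $q$ calls satisfies
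\begin{align}\label{eq:finite}
P_e(T,\{\sC_{1,n},\sC_{2,n}\})\ge10^{-3}\max\bigg\{\frac1{kq},\ \sqrt{\frac{2^{-n(c+\gamma)}}k}\bigg\}.
\end{align}
For $R\ge0$ and $0\le L<L_0$, this example has
\begin{align}\label{eq:upper}
E^O(R,L)\le\min\Big\{c,\ \frac{c+\gamma+R}2,\ R+L\Big\}.
\end{align}
\end{itemize}
Hence the right side of Eq.~\eqref{eq:lower} is the infimum of $E^O(R,L)$ over all oracles and all sequences satisfying (C1)--(C3) for which $C^\infty=c$ is pairwise achievable.
\end{theorem}

\begin{remark}[Circuit size]
In the example, Eq.~\eqref{eq:finite} shows that circuits of polynomial size $s$ have error $\Omega(1/(s^2\log s))$. By Eq.~\eqref{eq:upper}, circuits of size $2^{nR}$ with $R<c-\gamma$ cannot attain the exponent $C^\infty$.
\end{remark}

\begin{remark}[Classical states]
Suppose that the sets are convex, that $c$ is pairwise achievable, and that all states are diagonal in the computational basis. Then polynomial-size state-agnostic circuits attain $c$, relative to every oracle.

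To see this, let $M$ be the mixture of state-dependent circuits from Lemma~\ref{lem:minimax}. By Hoeffding's inequality and a union bound, there are $O(n)$ of these circuits whose average acceptance probability is within $1/12$ of $\bra xM\ket x$ for every basis state $x$. Copy $x$, run $O(n)$ independently chosen circuits from this list, and take the majority. Except with probability $2^{-nc}$, this rejects when $\bra xM\ket x\le1/3$ and accepts when $\bra xM\ket x\ge2/3$. By Markov's inequality, the worst-case error is at most $4\cdot2^{-nc}$.
\end{remark}

\subsection{Proof of lower bound}

There are finitely many circuits of size at most $p(n)$. After padding, each is a unitary on $p(n)$ qubits followed by the measurement of one qubit. It is therefore a projective test in dimension $d=2^{p(n)}$, applied to $\rho\ox\proj0$. Lemma~\ref{lem:minimax} gives a mixture $M$ of these projections with worst-case error at most $2^{-nc}$. Apply Theorem~\ref{thm:vote} with
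\begin{align}
\kappa=2^{\lceil nR\rceil},\qquad t=2^{\lceil nL'\rceil+1},\qquad L':=\min\Big\{L,\ \max\Big\{0,\frac{c-R}2\Big\}\Big\}.
\end{align}
The resulting test has worst-case error at most $4t\,2^{-nc}+5/(\kappa t)$. Its exponent is at least $\min\{c-L',R+L'\}$, which equals the right side of Eq.~\eqref{eq:lower}.

It remains to count resources. To apply the selection unitary, look up the selected circuit in a table and run it by a reversible interpreter. Then reflect its output qubit and undo the previous steps. The interpreter makes $\mathrm{poly}(n)$ calls, since at each of its $p(n)$ steps it needs one controlled call to each $O_m$ and $O_m^\dagger$ with $m\le p(n)$. The total number of calls is thus $t\cdot\mathrm{poly}(n)\le2^{nL+o(n)}$.

The ancilla unitaries are computable from $\kappa,\ell,t$. Approximating them by Clifford+T gates to total error $1/(\kappa t)$ does not affect the bound on the exponent. The whole circuit can then be printed from these parameters and the table, which has $\kappa\cdot\mathrm{poly}(n)\le2^{nR+o(n)}$ bits. \qed

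\subsection{Proof of upper bound}

Let $h$ denote the binary entropy. Choose a rational $\beta\in(0,1/2)$ and then an integer $\Lambda$ such that
\begin{align}\label{eq:parameters}
(c+\gamma)(1-\beta)-h(\beta)\ge c,\qquad \Lambda\beta\ge c+1,\qquad \Lambda>\max\{c+\gamma,L_0\}.
\end{align}

\paragraph{Step 1)} We define the sets and the oracle. Let $\cK$ consist of $11\Lambda$ qubits, and let $\cH:=\CC^2\ox\cK$, where the first qubit is a flag. For each $m\ge2$, carry out the construction of Section~\ref{sec:hard} independently on $\cK^{\ox m}$, with
\begin{align}
N_m:=2^{\Lambda m},\qquad \eps_m:=2^{-(c+\gamma)m}.
\end{align}
Let $O_m$ be the resulting unitary $O^{[N_m]}$, and let $\sA_m,\sB_m$ be the rotated sets $V\sA V^\dagger,V\sB V^\dagger$. For $m=1$, let $O_1$ be the identity and put
\begin{align}
\sA_1:=\{2^{-c}\proj0+(1-2^{-c})\proj1\},\qquad \sB_1:=\{2^{-c}\proj0+(1-2^{-c})\proj2\}.
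\end{align}

A \emph{block} of length $m$ is a state of $m$ sites whose flags are $\ket{10\cdots0}$. It has type 1 if the rest of the state lies in $\sA_m$, and type 2 if the rest lies in $\sB_m$. Let $\sC_{i,n}$ be the convex hull of all tensor products of type-$i$ blocks with total length $n$. These sets are compact and satisfy (C1)--(C3). Moreover, $C^\infty(\sC_1\|\sC_2)\le C(\sC_{1,1}\|\sC_{2,1})=c$.

\paragraph{Step 2)} We show that $c$ is pairwise achievable for every outcome of the random choices in Step 1. For each starting position and each length $m\ge2$, choose $l\in[N_m]$ uniformly and independently. Build the corresponding address $(l,y_l)$ of $O_m$ into the following circuit.
\begin{enumerate}
\item Read the flags to locate the blocks.
\item Measure all blocks of length one. If some outcome is $1$ or $2$, decide for that hypothesis.
\item Otherwise, apply to each longer block the projective test at its chosen address. Let $n'$ be the total length of these blocks. Decide for hypothesis 1 if and only if the accepted blocks have total length at least $\beta n'$.
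\end{enumerate}
With measurements deferred, this circuit has polynomial size.

Fix a product of blocks of one type, and average over the chosen addresses. The third stage is reached with probability $2^{-c(n-n')}$, and the outcomes on different blocks are independent. By Eq.~\eqref{eq:AB}, a type-1 block of length $m$ is rejected with probability at most $2^{-(c+\gamma)m}$. A type-2 block is accepted with probability at most $2^{-\Lambda m}$.

Under hypothesis 1, an error requires the accepted blocks to have total length below $\beta n'$. There are at most $2^{n'h(\beta)}$ such sets of blocks, and each is the accepted set with probability at most $2^{-(c+\gamma)(1-\beta)n'}$. Under hypothesis 2, at most $2^{n'}$ sets cause an error, each with probability at most $2^{-\Lambda\beta n'}$. By Eq.~\eqref{eq:parameters}, the third stage errs with conditional probability at most $2^{-cn'}$ in both cases.

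The averaged test therefore errs with probability at most $2^{-nc}$ on each product of blocks. By linearity, the same holds on all of $\sC_{1,n}$ and $\sC_{2,n}$. For any given pair of states, some fixed choice of addresses is at least as good as the average, so $c$ is pairwise achievable. The averaged test and Eq.~\eqref{eq:FH} also show that $C^\infty\ge c$. Hence $C^\infty=c$.

\paragraph{Step 3)} We prove Eq.~\eqref{eq:finite}. Fix a large $n$ and condition on the random choices for all $m\ne n$. Restrict the inputs to single blocks of length $n$. Every circuit then becomes an algorithm as in Theorem~\ref{thm:oneshot}, because its calls to $O_m$ with $m\ne n$ are fixed unitaries. The ranges of $k$ and $q$ are admissible, since $2^{nc}\le1/\eps_n$ and $2^{nL_0}\le N_n/16$ for large $n$.

For each $k$, apply Theorem~\ref{thm:oneshot} to every circuit that has description length at most $k$ and makes at most $2^{nL_0}$ calls. Take for $q$ its number of calls, or $q=1$ if it makes none. Larger values of $q$ only weaken Eq.~\eqref{eq:finite}. The probability that some circuit violates that inequality is at most
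\begin{align}
\sum_{k\ge1}2^{k+1}\cdot2N_n^{-k}\le\frac{16}{N_n}.
\end{align}
This is summable in $n$. By the Borel--Cantelli lemma, almost every choice of the oracle and the sets satisfies Eq.~\eqref{eq:finite} for all large $n$. Fix one such choice.

For $R<c$ and $L<L_0$, taking exponents in Eq.~\eqref{eq:finite} gives $E^O(R,L)\le\min\{R+L,(c+\gamma+R)/2\}$. For every $R$, Eq.~\eqref{eq:FH} gives $E^O(R,L)\le c$, and for $R\ge c$ this is the smallest of the three terms. This proves Eq.~\eqref{eq:upper}. \qed

\section{Discussion}\label{sec:discussion}

We have determined how far the equivalence of state-dependent and state-agnostic tests extends to oracle circuits. For classical states, the exponent is preserved at polynomial cost. For quantum states, polynomial-size circuits can lose all of it, and Eq.~\eqref{eq:formula} gives exactly what can be guaranteed with longer descriptions and more calls. Consequently, an efficient version of Eq.~\eqref{eq:minimax} that preserves exponents needs assumptions beyond (C1)--(C3), or a proof that does not hold relative to unitary oracles.

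The separation has definite limits. It uses a unitary oracle, and we do not know whether it holds relative to a classical oracle or follows from a cryptographic assumption. It also depends on the tester having only a fixed classical description and its own random bits. A tester that is handed a fresh sample from the mixture of Lemma~\ref{lem:minimax} in each run, for instance as quantum advice, loses nothing.

Two further questions remain. First, our tradeoff is exact for description length and oracle calls, but not for total circuit size. For size $2^{nR}$ with $0<R<c$, sampling guarantees exponent $R$, while our examples exclude guarantees above $\min\{2R,(c+R)/2\}$. Second, our sets are not invariant under permutations of the sites. It would be interesting to know whether this symmetry, which most resource theories have, rules out the separation.

\end{document}
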